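\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}

\title{Optimal Randomized Block Coordinate Descent\\ with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling the functions of a finite sum and sampling blocks of coordinates both make first-order methods cheaper. We determine how far the two savings can be combined. The objective is $\gamma$-strongly convex and consists of a block separable regularizer and the average of $I$ convex functions, each with block-wise Lipschitz constants $L_1\ge\dots\ge L_J$. A query returns one block of the gradient of one function. We give an accelerated method that updates one block per iteration and reaches relative accuracy $\epsilon$ with $O((IJ+\Lambda)\log\frac1\epsilon)$ queries in expectation, where
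\[
\Lambda=\sqrt{I/\gamma}\,\Big(\sum_{j\le \min(I,J)}L_j^{1/3}\Big)^{3/2}+I\sum_{j>I}\sqrt{L_j/\gamma}~.
\]
This is never of larger order than the bounds for accelerated variance reduction and accelerated coordinate descent, and it can be smaller than both by a factor of order $\sqrt I$. We also prove a lower bound for all randomized algorithms and all choices of $I,J,L_j,\gamma$. It matches the upper bound up to a universal constant when $\Lambda\ge54IJ$, and up to the factor $\log\frac1\epsilon$ otherwise.
\end{abstract}

\section{Introduction}
Many estimators in machine learning, among them the lasso and its group variants, are solutions of a composite problem
\begin{align}\label{eq:obj}
\min_{\x\in\R^n}~F(\x)=f(\x)+g(\x)=\frac1I\sum_{i=1}^If_i(\x)+\sum_{j=1}^Jg_j(\x_j)~,
\end{align}
where $f_i$ is the smooth convex loss on the $i$-th batch of samples, $\x_1,\dots,\x_J$ are disjoint blocks of $\x$, and each $g_j$ is convex with an easy proximal mapping. When $I$ and $J$ are both large, a natural unit of work is one partial gradient $\nabla_jf_i(\x)$, which we call a \emph{query}. For $\gamma$-strongly convex $F$, we ask how many queries are needed to reduce the expected optimality gap by a factor $\epsilon$.

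Wang and Banerjee~\cite{wb14} introduced online randomized block coordinate descent (ORBCD), which samples a pair $(i,j)$ in every iteration. Their main theorem states that a variance reduced version, ORBCDVD, converges linearly, with a cost that grows linearly in the condition number. Square-root dependence has since been obtained in two ways. Accelerated variance reduction~\cite{katyusha,lanzhou,jst22}, including its block version~\cite{adsg}, saves a factor $\sqrt I$ but pays for the Lipschitz constant of the whole gradient $\nabla f_i$. That constant can be as large as the sum of the block constants. Accelerated coordinate descent~\cite{nuacdm,nesterovstich} pays only for the block constants, but reads all $I$ functions in every step. To our knowledge, it has remained open whether both savings are available at once, and what the best rate under block-wise smoothness is.

In this paper we propose accelerated ORBCD (AORBCD) and prove that it is optimal for ill-conditioned problems. Suppose that every $f_i$ has block constants $L_1\ge\dots\ge L_J>0$, which is the smoothness assumption of~\cite{wb14}, and let
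\begin{align}\label{eq:Lambda}
\Lambda=\sqrt{\frac I\gamma}\,\Big(\sum_{j\le\min(I,J)}L_j^{1/3}\Big)^{3/2}+I\sum_{I<j\le J}\sqrt{\frac{L_j}\gamma}~.
\end{align}
AORBCD needs $O((IJ+\Lambda)\log\frac1\epsilon)$ queries (Theorem~\ref{thm:upper}). It samples the functions on the $I$ least smooth blocks and reads all of them on the other blocks. The analysis also allows a separate constant $L_{ij}$ for each pair. Conversely, if $\Lambda\ge54IJ$, every randomized algorithm needs $\Omega(\Lambda\log\frac1\epsilon)$ queries in high dimension (Theorem~\ref{thm:lower}). The lower bound assumes neither a linear span condition nor bounded query points. For equal constants it shows that the two savings cannot be combined. For unequal constants AORBCD can beat both families of methods by a polynomial factor.

Section~\ref{sec:related} recalls the known bounds. Section~\ref{sec:alg} describes AORBCD and compares its complexity with them. All proofs are in Section~\ref{sec:theory}, and Section~\ref{sec:conc} lists what remains open.

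\section{Related Work}\label{sec:related}
We state each earlier bound as a number of queries, counting a gradient $\nabla f_i$ as $J$ queries and omitting the logarithmic factor.

\subsection{Stochastic Gradient Descent with Variance Reduction}
SVRG~\cite{svrg,proxsvrg} and SAGA~\cite{saga} take proximal steps along
\begin{align}
\bv=\nabla f_i(\x)-\y_i+\frac1I\sum_{l=1}^I\y_l~,
\end{align}
where $i$ is random and $\y_l$ is an earlier gradient of $f_l$. Let $\hat L_i$ be a Lipschitz constant of $\nabla f_i$. Katyusha~\cite{katyusha} and the method of Lan and Zhou~\cite{lanzhou} need $O(IJ+J\sqrt{\sum_i\hat L_i/\gamma})$ queries. Jin, Sidford and Tian~\cite{jst22} sharpened this for smooth objectives to
\begin{align}\label{eq:jst}
O\Big(IJ+J\sum_{i}\sqrt{\hat L_i/(I\gamma)}\Big)~.
\end{align}
Block constants $L_j$ imply only $\hat L_i\le\sum_jL_j$, and rank-one quadratics attain equality. Under block-wise smoothness these bounds therefore become
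\begin{align}\label{eq:vr}
O\Big(IJ+J\sqrt{\textstyle I\sum_jL_j/\gamma}\Big)~.
\end{align}
For $J=1$, Woodworth and Srebro~\cite{ws16} showed that this order is essentially optimal among randomized algorithms.

\subsection{Randomized Block Coordinate Descent}
Randomized block coordinate descent~\cite{nesterov12,rt14} draws a block $j$ and sets
\begin{align}\label{eq:rbcd}
\x_j^{+}=\argmin_{\bh}~\ip{\nabla_jf(\x)}{\bh}+g_j(\bh)+\frac{L_j}2\|\bh-\x_j\|^2~.
\end{align}
Accelerated versions for composite problems appear in~\cite{approx,apcg,alpha}. For smooth objectives, sampling proportionally to $\sqrt{L_j}$~\cite{nuacdm,nesterovstich} gives the best known dependence on the block constants. Since $\nabla_jf$ costs $I$ queries, the resulting bound is
\begin{align}\label{eq:cd}
O\Big(IJ+I\sum_j\sqrt{L_j/\gamma}\Big)~.
\end{align}
A lower bound for a restricted class of block methods is given in~\cite{lanzhou}.

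\subsection{Sampling Both Functions and Blocks}
ORBCDVD~\cite{wb14}, MRBCD~\cite{mrbcd} and S2CD~\cite{s2cd} use a variance reduced estimate of $\nabla_jf$ in steps like~\eqref{eq:rbcd}. S2CD allows constants $L_{ij}$, and for $L_{ij}=L_j$ it needs $O(IJ+J\sum_jL_j/\gamma)$ queries. Hanzely and Richt\'arik~\cite{gjs} analyze a general family of methods that update a table of partial gradients entry by entry. These rates are not accelerated. ADSG~\cite{adsg} is accelerated, but its condition number includes the Lipschitz constant of the whole gradient, so its bound is again~\eqref{eq:vr}. Related combinations for variational inequalities and inclusions are studied in~\cite{diak24,nnt26}.

Theorem~5 of~\cite{wb14} needs a comment. It gives $O(IJ+JL/\gamma)$ queries and is stated with $L=\max_jL_j$. Its proof, in Lemma~2 there, applies
\[
\|\nabla_jf_i(\x)-\nabla_jf_i(\y)\|^2\le L\ip{\nabla_jf_i(\x)-\nabla_jf_i(\y)}{\x_j-\y_j}
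\]
to points that differ in several blocks. This fails for $f_i(\x)=\frac12(x_1+x_2)^2$, $\x-\y=(0,1)$ and $j=1$. The lemma does hold if $L$ is a Lipschitz constant of the whole gradient. We show in Section~\ref{sec:summary} that with the block constant no algorithm has the stated rate, and that with the larger constant AORBCD improves it.

\section{Accelerated Online Randomized Block Coordinate Descent}\label{sec:alg}
Let $U_j$ embed block $j$ into $\R^n$, so that $\x=\sum_jU_j\x_j$ and $\nabla_jf_i=U_j^T\nabla f_i$. All norms are Euclidean. We make two assumptions.
\begin{asm}\label{asm:smooth}
Each $g_j$ is proper, closed and convex. Each $f_i$ is convex and differentiable on $\R^n$, and there are $L_{ij}>0$ such that for all $\x$ and $\bh_j$,
\begin{align}
\|\nabla_jf_i(\x+U_j\bh_j)-\nabla_jf_i(\x)\|\le L_{ij}\|\bh_j\|~.
\end{align}
\end{asm}
\begin{asm}\label{asm:strong}
$F$ is $\gamma$-strongly convex, with minimizer $\x^*$ and minimum $F^*$.
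\end{asm}
The upper bound uses Assumption~\ref{asm:strong} only through $F(\x)-F^*\ge\frac\gamma2\|\x-\x^*\|^2$. We write $\phi_i=f_i/I$ and $\bar L_j=\frac1I\sum_iL_{ij}$.

Fix a set $S\subseteq\{1,\dots,J\}$ of blocks on which functions will be sampled. Positive numbers $M_{ij}$, $j\in S$, are \emph{admissible} if for all $i$, all $\x$, and all $\bh$ supported on the blocks in $S$,
\begin{align}\label{eq:adm}
f_i(\x+\bh)\le f_i(\x)+\ip{\nabla f_i(\x)}{\bh}+\frac12\sum_{j\in S}M_{ij}\|\bh_j\|^2~.
\end{align}
This is not an extra assumption. By Lemma~\ref{lem:adm} below, the choice
\begin{align}\label{eq:M}
M_{ij}=L_{ij}^{2/3}\sum_{l\in S}L_{il}^{1/3}
\end{align}
is always admissible. So is $M_{ij}=\hat L_i$.

\subsection{The Algorithm}
Given $S$ and admissible $M$, define
\begin{align}\label{eq:par}
\begin{aligned}
&r_{ij}=\max\Big\{1,\,4\sqrt{\frac{M_{ij}}{I\gamma}}\Big\}~,\qquad c_{ij}=\frac4{\gamma r_{ij}^2}~,\qquad r_j=\sum_{i}r_{ij}&&(j\in S)~,\\
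&r_j=\max\Big\{1,\,2\sqrt{\bar L_j/\gamma}\Big\}&&(j\notin S)~,\\
&N=\sum_{j=1}^Jr_j~,\qquad m=\lceil9N\rceil~,\qquad\tau_k=1+k/N~.
\end{aligned}
\end{align}
Block $j$ is visited $r_j$ times per $N$ iterations on average. Algorithm~\ref{alg:main} runs in stages of $m$ iterations. Variables that an iteration does not mention keep their values.

\begin{algorithm}[tb]
\caption{Accelerated Online Randomized Block Coordinate Descent (AORBCD)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\tilde\x^0\in\operatorname{dom}g$ and the parameters~\eqref{eq:par}
\FOR{$t=0,1,\dots$}
\STATE $\x^0=\bs^0=\tilde\x^t$, and $\y_{ij}^0=\nabla_j\phi_i(\tilde\x^t)$ for all $i$ and all $j\in S$
\FOR{$k=0$ to $m-1$}
\STATE draw $j$ with probability $r_j/N$; the points $\bq_i^k$ are defined by~\eqref{eq:q}
\IF{$j\in S$}
\STATE draw $i$ with probability $r_{ij}/r_j$
\STATE $\y_{ij}^{k+1}=\nabla_j\phi_i(\bq_i^k)$
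\STATE $\bv=\sum_{l=1}^I\y_{lj}^k+\frac{r_j}{r_{ij}}(\y_{ij}^{k+1}-\y_{ij}^k)$
\ELSE
\STATE $\bv=\sum_{l=1}^I\nabla_j\phi_l(\bq_l^k)$
\ENDIF
\STATE $\x_j^{k+1}=\argmin_{\bh}~\ip{\bv}{\bh}+g_j(\bh)+\frac{\gamma r_j}2\|\bh-\x_j^k\|^2$
\STATE $\bs^{k+1}=\bs^k+\frac1N\x^k+\frac1{r_j}U_j(\x_j^{k+1}-\x_j^k)$
\ENDFOR
\STATE $\tilde\x^{t+1}=\bs^m/\tau_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each function is queried at its own point,
\begin{align}\label{eq:q}
\bq_i^k=\frac{\bs^k+\x^k/N-\bb_i^k}{\tau_{k+1}}~,\qquad\bb_i^k=\sum_{j\in S}c_{ij}U_j(\y_{ij}^k-\y_{ij}^0)~.
\end{align}
The table $\y_{ij}$ is that of SAGA~\cite{saga}, in the entrywise form of~\cite{gjs}. The coupling of $\x^k$ with a running average follows~\cite{approx,alpha}. Separate query points for separate functions occur in~\cite{lanzhou,ssnm,jst22}. The new ingredient is the offset $\bb_i^k$. When a table entry changes, the offset moves the query point of that one function, in that one block, against the change. This move pays for the variance of $\bv$ using smoothness along a single block. The joint inequality~\eqref{eq:adm} is needed only at the two ends of a stage.

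The vectors $\x^k$, $\bs^k-\frac kN\x^k$ and $\bb_i^k$ change in at most one block per iteration, and $\bq_i^k$ is a linear combination of them. If the sums $\sum_l\y_{lj}^k$ are stored, the work outside the queries is therefore confined to the chosen block, as in~\cite{approx}. The table takes $O(In)$ memory, which ORBCDVD does not need. Our results count queries, whose arithmetic cost depends on the form of $f_i$.

\subsection{Query Complexity}\label{sec:summary}
Every stage halves the expected gap and costs $O(IJ+\Lambda(S,M))$ queries, where
\begin{align}\label{eq:LSM}
\Lambda(S,M)=\sum_{i=1}^I\sum_{j\in S}\sqrt{\frac{M_{ij}}{I\gamma}}+I\sum_{j\notin S}\sqrt{\frac{\bar L_j}\gamma}~.
\end{align}
Taking $S=\emptyset$ recovers~\eqref{eq:cd}. Taking all blocks and $M_{ij}=\hat L_i$ recovers~\eqref{eq:jst}. In particular, if $L$ bounds every $\hat L_i$, the rate $J(I+L/\gamma)$ of~\cite{wb14} becomes the accelerated rate $J(I+\sqrt{IL/\gamma})$ known from~\cite{adsg}. The new bounds come from~\eqref{eq:M}, for which
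\begin{align}\label{eq:LS}
\Lambda(S,M)=\frac1{\sqrt{I\gamma}}\sum_{i=1}^I\Big(\sum_{j\in S}L_{ij}^{1/3}\Big)^{3/2}+I\sum_{j\notin S}\sqrt{\frac{\bar L_j}\gamma}~.
\end{align}
If $L_{ij}=L_j$ is nonincreasing in $j$ and $S=\{1,\dots,\min(I,J)\}$, this equals $\Lambda$. H\"older's inequality gives
\[
\Lambda\le I\sum_j\sqrt{L_j/\gamma}\qquad\text{and}\qquad\Lambda\le2J\sqrt{\textstyle I\sum_jL_j/\gamma}~,
\]
so the new bound is never of larger order than~\eqref{eq:vr} or~\eqref{eq:cd}.

For a strict improvement, let $I=J$, $L_j=L/j^4$ and $\kappa=L/\gamma\ge J^3$. The bounds then have the following orders.
\begin{center}
\begin{tabular}{cccc}
\hline
S2CD & variance reduction~\eqref{eq:vr} & coordinate descent~\eqref{eq:cd} & AORBCD\\
\hline
$J\kappa$ & $J^{3/2}\sqrt\kappa$ & $J\sqrt\kappa$ & $J^{1/2}\sqrt\kappa$\\
\hline
\end{tabular}
\end{center}

For equal constants $L_j=L$ we have
\begin{align}
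\Lambda=J\sqrt{I\min(I,J)L/\gamma}~.
\end{align}
By Theorem~\ref{thm:lower}, the rate $J(I+\sqrt{IL/\gamma})$ that would result from multiplying the two savings is unattainable. For $I=J=L/\gamma\ge54^2$, every algorithm needs $\Omega(J^{5/2}\log\frac1\epsilon)$ queries. Theorem~5 of~\cite{wb14}, read with the block constant, would give $O(J^2\log\frac1\epsilon)$. (On our hard instances, the initial error measure of that theorem is at most twice the initial gap.)

\section{The Rate of Convergence}\label{sec:theory}
We begin with a potential that does not increase in expectation during a stage. Let $\y_{ij}^*=\nabla_j\phi_i(\x^*)$ and $\bv_j^*=\nabla_jf(\x^*)$, and define
\begin{align*}
D_i(\x)&=\phi_i(\x)-\phi_i(\x^*)-\ip{\nabla\phi_i(\x^*)}{\x-\x^*}~,\\
G_j(\x_j)&=g_j(\x_j)-g_j(\x_j^*)+\ip{\bv_j^*}{\x_j-\x_j^*}~.
\end{align*}
These functions are convex and vanish at the optimum. They are nonnegative, since $\phi_i$ is convex and $-\bv_j^*\in\partial g_j(\x_j^*)$. Moreover,
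\begin{align}\label{eq:split}
F(\x)-F^*=\sum_iD_i(\x)+\sum_jG_j(\x_j)~.
\end{align}
Put $\ell_{ij}=1/(4c_{ij})=\gamma r_{ij}^2/16\ge M_{ij}/I$ for $j\in S$, and $\ell_{ij}=L_{ij}/I$ for $j\notin S$. By Assumption~\ref{asm:smooth}, \eqref{eq:adm} and~\eqref{eq:par}, for every $j$,
\begin{align}\label{eq:block}
D_i(\x+U_j\bh_j)\le D_i(\x)+\ip{\nabla_jD_i(\x)}{\bh_j}+\frac{\ell_{ij}}2\|\bh_j\|^2~,\qquad\sum_i\ell_{ij}\le\frac{\gamma r_j^2}4~.
\end{align}
Within a stage, let $\z_i^k=(\bs^k-\bb_i^k)/\tau_k$ and
\begin{align*}
Y_k&=\sum_i\sum_{j\in S}\frac{c_{ij}}2\|\y_{ij}^k-\y_{ij}^*\|^2~,\\
\Gamma_k&=\sum_j\Big[\Big(1-\frac1{r_j}\Big)G_j(\x_j^0)+\frac1N\sum_{l=0}^{k-1}G_j(\x_j^l)+\frac1{r_j}G_j(\x_j^k)\Big]~,\\
\Phi_k&=\tau_k\sum_iD_i(\z_i^k)+Y_k+\Gamma_k+\frac\gamma2\|\x^k-\x^*\|^2~.
\end{align*}

\begin{lem}\label{lem:key}
Let $\E_k$ be the expectation conditioned on all draws before iteration $k$. Then $\E_k\Phi_{k+1}\le\Phi_k$.
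\end{lem}
\begin{proof}
Write $\bar\bv_j=\sum_l\nabla_j\phi_l(\bq_l^k)$, and $\delta_{ij}=\nabla_j\phi_i(\bq_i^k)-\y_{ij}^k$ for $j\in S$. Convexity gives
\[
D_l(\bq_l^k)\le D_l(\z_l^k)+\ip{\nabla D_l(\bq_l^k)}{\bq_l^k-\z_l^k}~,\qquad D_l(\bq_l^k)\le\ip{\nabla D_l(\bq_l^k)}{\bq_l^k-\x^*}~.
\]
Add these with weights $\tau_k$ and $1/N$, use $\tau_{k+1}\bq_l^k=\tau_k\z_l^k+\x^k/N$, and sum over $l$:
\begin{align}\label{eq:k1}
\tau_{k+1}\sum_lD_l(\bq_l^k)\le\tau_k\sum_lD_l(\z_l^k)+\frac1N\sum_j\ip{\bar\bv_j-\bv_j^*}{\x_j^k-\x_j^*}~.
\end{align}

Now let $j$ be the drawn block, $i$ the drawn function if $j\in S$, and $\bd=\x_j^{k+1}-\x_j^k$. Terms containing $\delta_{ij}$ are read as zero when $j\notin S$. The updates give
\[
\z_l^{k+1}=\bq_l^k+\frac1{\tau_{k+1}}U_j\Big(\frac{\bd}{r_j}-\mathbf 1_{\{l=i\}}c_{ij}\delta_{ij}\Big)~.
\]
Apply~\eqref{eq:block} together with $\tau_{k+1}\ge1$, $\frac12\|\bh+\bh'\|^2\le\|\bh\|^2+\|\bh'\|^2$ and $\ell_{ij}c_{ij}=\frac14$:
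\begin{align}\label{eq:k2}
\tau_{k+1}\sum_lD_l(\z_l^{k+1})\le{}&\tau_{k+1}\sum_lD_l(\bq_l^k)+\frac1{r_j}\ip{\bar\bv_j-\bv_j^*}{\bd}+\frac\gamma4\|\bd\|^2\nonumber\\
&-c_{ij}\ip{\y_{ij}^{k+1}-\y_{ij}^*}{\delta_{ij}}+\frac{c_{ij}}4\|\delta_{ij}\|^2~.
\end{align}
Since $\delta_{ij}=\y_{ij}^{k+1}-\y_{ij}^k$ for the drawn pair,
\begin{align}\label{eq:k3}
Y_{k+1}=Y_k+c_{ij}\ip{\y_{ij}^{k+1}-\y_{ij}^*}{\delta_{ij}}-\frac{c_{ij}}2\|\delta_{ij}\|^2~.
\end{align}
The objective of the proximal step is $\gamma r_j$-strongly convex. Comparing its values at $\x_j^{k+1}$ and $\x_j^*$ and dividing by $r_j$ yields
\begin{align}\label{eq:k4}
\frac{G_j(\x_j^{k+1})}{r_j}+\frac\gamma2\|\x^{k+1}-\x^*\|^2\le\frac\gamma2\|\x^k-\x^*\|^2-\frac\gamma2\|\bd\|^2-\frac1{r_j}\ip{\bv-\bv_j^*}{\x_j^k-\x_j^*+\bd}~.
\end{align}
Block $j$ has probability $r_j/N$, and $\E_k[\bv\mid j]=\bar\bv_j$. Hence the expectation of $\frac1{r_j}\ip{\bv-\bv_j^*}{\x_j^k-\x_j^*}$ is the last term of~\eqref{eq:k1}. Also,
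\[
\E_k\Gamma_{k+1}-\Gamma_k=\frac1N\sum_{l=1}^JG_l(\x_l^k)+\E_k\frac{G_j(\x_j^{k+1})-G_j(\x_j^k)}{r_j}=\E_k\frac{G_j(\x_j^{k+1})}{r_j}~.
\]
Adding \eqref{eq:k1}--\eqref{eq:k4}, taking expectations and using Young's inequality, we obtain
\begin{align*}
\E_k\Phi_{k+1}-\Phi_k&\le\E_k\Big[\frac1{r_j}\ip{\bar\bv_j-\bv}{\bd}-\frac\gamma4\|\bd\|^2-\frac{c_{ij}}4\|\delta_{ij}\|^2\Big]
\le\E_k\Big[\frac{\|\bv-\bar\bv_j\|^2}{\gamma r_j^2}-\frac{\|\delta_{ij}\|^2}{\gamma r_{ij}^2}\Big]~.
\end{align*}
For $j\notin S$ the last bracket is zero. Given $j\in S$, the vector $\bv-\bar\bv_j$ equals $(r_j/r_{ij})\delta_{ij}$ minus its mean over $i$. Its second moment is therefore at most that of $(r_j/r_{ij})\delta_{ij}$, and the bracket has nonpositive expectation.
\end{proof}

\subsection{Upper Bound}
We first verify the choice~\eqref{eq:M}, and then relate the potential to the gap at both ends of a stage.

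\begin{lem}\label{lem:adm}
Under Assumption~\ref{asm:smooth}, the numbers~\eqref{eq:M} are admissible.
\end{lem}
\begin{proof}
Let $\lambda_j=L_{ij}^{1/3}/\sum_{l\in S}L_{il}^{1/3}$. By convexity and block-wise smoothness,
\[
f_i(\x+\bh)\le\sum_{j\in S}\lambda_jf_i(\x+U_j\bh_j/\lambda_j)\le f_i(\x)+\ip{\nabla f_i(\x)}{\bh}+\sum_{j\in S}\frac{L_{ij}}{2\lambda_j}\|\bh_j\|^2~,
\]
and $L_{ij}/\lambda_j=M_{ij}$.
\end{proof}

\begin{lem}\label{lem:ends}
Let $\Delta=F(\x^0)-F^*$. Then $Y_0\le\Delta/4$, $\Phi_0\le9\Delta/4$, and
\begin{align}
\tau_m\,[F(\bs^m/\tau_m)-F^*]\le2\Phi_m+Y_0~.
\end{align}
\end{lem}
\begin{proof}
For $\bh$ supported on $S$, \eqref{eq:adm} gives
\begin{align}\label{eq:e0}
0\le D_i(\x+\bh)\le D_i(\x)+\ip{\nabla D_i(\x)}{\bh}+\frac12\sum_{j\in S}\ell_{ij}\|\bh_j\|^2~.
\end{align}
Minimizing the right side over $\bh$ proves the first inequality below. The second follows from the first by Young's inequality in~\eqref{eq:e0}:
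\begin{align}\label{eq:e1}
\sum_{j\in S}\frac{\|\nabla_jD_i(\x)\|^2}{2\ell_{ij}}\le D_i(\x)~,\qquad D_i(\x+\bh)\le2D_i(\x)+\sum_{j\in S}\ell_{ij}\|\bh_j\|^2~.
\end{align}
Since $\nabla_jD_i(\x^0)=\y_{ij}^0-\y_{ij}^*$ and $1/(2\ell_{ij})=2c_{ij}$, we get $Y_0\le\frac14\sum_iD_i(\x^0)\le\Delta/4$. Thus $\Phi_0=\Delta+Y_0+\frac\gamma2\|\x^0-\x^*\|^2\le9\Delta/4$.

Let $\z=\bs^m/\tau_m=\z_i^m+\bb_i^m/\tau_m$. The second inequality in~\eqref{eq:e1} gives
\begin{align*}
\tau_m\sum_iD_i(\z)&\le2\tau_m\sum_iD_i(\z_i^m)+\frac1{4\tau_m}\sum_i\sum_{j\in S}c_{ij}\|\y_{ij}^m-\y_{ij}^0\|^2
\le2\tau_m\sum_iD_i(\z_i^m)+Y_m+Y_0~.
\end{align*}
The recursion for $\bs^k$ telescopes to
\[
\bs_j^m=\Big(1-\frac1{r_j}\Big)\x_j^0+\frac1N\sum_{l=0}^{m-1}\x_j^l+\frac1{r_j}\x_j^m~.
\]
The weights are nonnegative because $r_j\ge1$, and they sum to $\tau_m$. Hence $\tau_m\sum_jG_j(\z_j)\le\Gamma_m$ by Jensen's inequality. Add the two estimates and use~\eqref{eq:split}.
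\end{proof}

The linear rate now follows.
\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{asm:smooth} and~\ref{asm:strong} hold. For any set $S$ of blocks and any admissible $M$, AORBCD satisfies
\begin{align}
\E F(\tilde\x^t)-F^*\le2^{-t}\,[F(\tilde\x^0)-F^*]~,
\end{align}
and each stage makes at most $11IJ+40\Lambda(S,M)$ queries in expectation. In particular, if $L_{ij}=L_j$ with $L_1\ge\dots\ge L_J$, then relative accuracy $\epsilon\le\frac12$ is reached with $O((IJ+\Lambda)\log\frac1\epsilon)$ expected queries.
\end{thm}
\begin{proof}
Condition on $\tilde\x^t$ and let $\Delta$ be its gap. Since $\tau_m\ge10$, Lemmas~\ref{lem:key} and~\ref{lem:ends} give
\[
\E F(\tilde\x^{t+1})-F^*\le\frac{2\Phi_0+Y_0}{10}\le\frac{19}{40}\Delta\le\frac\Delta2~.
\]
Since $m\le10N$, the expected number of queries in a stage is
\[
I|S|+\frac mN\Big(\sum_i\sum_{j\in S}r_{ij}+I\sum_{j\notin S}r_j\Big)\le IJ+10\,[IJ+4\Lambda(S,M)]~.
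\]
For the last claim, use Lemma~\ref{lem:adm} and~\eqref{eq:LS} with $S=\{1,\dots,\min(I,J)\}$.
\end{proof}

\subsection{Lower Bound}
Fix $I$, $J$, $\gamma>0$ and $L_1\ge\dots\ge L_J>0$. Let $\mathcal F_d$ be the class of problems~\eqref{eq:obj} in which every block has dimension $d$, $g(\x)=\frac\gamma2\|\x\|^2$, and Assumption~\ref{asm:smooth} holds with $L_{ij}=L_j$. An algorithm knows these parameters. It chooses each query $(i,j,\x)$, the time to stop, and its output $\hat\x$ as measurable functions of the previous answers and a random seed. We allow the answer to contain the value $f_i(\x)$ as well as $\nabla_jf_i(\x)$.

The hard instance replaces Nesterov's chain~\cite{nesterov04} by a tree whose edges are labelled by pairs $(i,j)$. A node is discovered only if the labels on its path form a subsequence of the queried pairs. We hide the other nodes by a random rotation and a flat region, as Woodworth and Srebro do~\cite{ws16}; see also~\cite{cdhs20}. Our flat region is a cone, which allows unbounded queries. Cones of small correlation are also used in~\cite{bubeck19}.

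The first lemma limits how many paths one query sequence can contain. Its bound has the form of the square-root rule of broadcast scheduling~\cite{ammarwong}.

\begin{lem}\label{lem:subseq}
Let $p$ be a distribution on a finite alphabet $\Sigma$, and let $B=(\sum_{a}\sqrt{p_a})^2$. Fix a sequence of $Q$ letters. A word of $K\ge1$ independent letters with law $p$ is a subsequence of it with probability at most $2(Q+|\Sigma|)/(KB)$.
\end{lem}
\begin{proof}
For $0\le s\le Q$, let $\nu_a(s)$ be the first position after $s$ that holds the letter $a$, or $Q+1$ if there is none. Consider the walk that repeatedly draws $a\sim p$ and moves from $s$ to $\nu_a(s)$. Let $E(s)$ be its expected number of steps from $s$ to $Q+1$, with $E(Q+1)=0$. Each $\nu_a$ is nondecreasing, so running two walks with the same letters shows that $\mu_s=E(s)-E(s+1)\ge0$. The recursion $E(s)=1+\sum_ap_aE(\nu_a(s))$ reads
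\[
1=\sum_ap_a\sum_{s\le s'<\nu_a(s)}\mu_{s'}~.
\]
Multiply by $\mu_s$ and sum over $0\le s\le Q$. The left side becomes $E(0)$. If $a$ occurs $n_a$ times, the level sets of $\nu_a$ split $\{0,\dots,Q\}$ into $n_a+1$ intervals. Each interval $C$ contributes
\[
\sum_{s,s'\in C,\ s\le s'}\mu_s\mu_{s'}\ge\frac12\Big(\sum_{s\in C}\mu_s\Big)^2
\]
to the coefficient of $p_a$. Two applications of the Cauchy--Schwarz inequality give
\[
E(0)\ge\frac{E(0)^2}2\sum_a\frac{p_a}{n_a+1}\ge\frac{E(0)^2B}{2(Q+|\Sigma|)}~.
\]
Thus $E(0)\le2(Q+|\Sigma|)/B$. The first $K$ letters form a subsequence exactly when the walk from $0$ takes more than $K$ steps. Markov's inequality finishes the proof.
\end{proof}

Next we choose the branching probabilities $\pi_j$ and decay rates $\theta_j$ of the tree. Let $a_j=\sqrt{L_j/(I\gamma)}$.

\begin{lem}\label{lem:weights}
Suppose $\Lambda\ge54IJ$. There are a nonempty set $A$ of blocks, a positive probability vector $(\pi_j)_{j\in A}$ and numbers $\theta_j\in(0,\frac12]$ such that for all $j,l\in A$,
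\begin{align}\label{eq:weights}
\frac1{I\theta_j^2}\le\frac{a_j^2}9~,\qquad\frac{\pi_j}{\theta_j\theta_l}\le\frac{a_j^2}9~,\qquad\sum_{j\in A}\pi_j\theta_j\le\frac{36B}\Lambda~,\quad\text{where }B=I\Big(\sum_{j\in A}\sqrt{\pi_j}\Big)^2.
\end{align}
\end{lem}
\begin{proof}
Let $T=\Lambda/I=H^{3/2}+R$, where $H=\sum_{j\le\min(I,J)}a_j^{2/3}$ and $R=\sqrt I\sum_{j>I}a_j$. Put
\[
\rho_j=\min\{(Ta_j^2)^{1/3},\sqrt I\,a_j\}=\frac TI\min\{\beta_j,\beta_j^{3/2}\}~,\qquad\beta_j=\frac IT(Ta_j^2)^{1/3}~.
\]
Then $\sum_j\rho_j\le T^{1/3}H+R\le2T$. We claim that $\sum_j\rho_j\ge\frac{23}{27}T$. The $\beta_j$ are nonincreasing, so if $J\ge I$ and $\beta_I\ge1$, the first $I$ terms already sum to at least $T$. Otherwise $\rho_j=\sqrt Ia_j$ for all $j>I$. Applying $\min\{\beta,\beta^{3/2}\}\ge\beta-\frac4{27}$ to the remaining terms gives
\[
\sum_j\rho_j\ge T^{1/3}H-\frac4{27}T+R\ge H^{3/2}+R-\frac4{27}T=\frac{23}{27}T~.
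\]

Let $A=\{j:\rho_j\ge T/(3J)\}$, $T'=\sum_{j\in A}\rho_j$ and $Z=\sum_{j\in A}\rho_j^2$. The discarded terms sum to at most $T/3$. Hence $T/2\le T'\le2T$ and $Z\ge T^2/(6J)$. Define
\[
\pi_j=\frac{\rho_j^2}Z~,\qquad\theta_j=3\Big(\frac1{\rho_j}+\frac TZ\Big)\le\frac{27J}T\le\frac12~.
\]
Then $1/(I\theta_j^2)\le\rho_j^2/(9I)\le a_j^2/9$. From $\theta_j\ge3/\rho_j$ and $\theta_l\ge3T/Z$ we get $\pi_j/(\theta_j\theta_l)\le\rho_j^3/(9T)\le a_j^2/9$. Finally, $\sum_j\pi_j\theta_j=3(T'+T)/Z\le9T/Z$, while $B=IT'^2/Z\ge\Lambda T/(4Z)$.
\end{proof}

We now build the instance for a depth $K\ge1$. Let $V$ be the set of words of length at most $K$ whose letters are pairs $(i,j)$ with $1\le i\le I$ and $j\in A$. The empty word $\emptyset$ is the root. Words of length $K$ are leaves, and the other words are internal. The children of an internal word $u$ are the words $u(i,j)$.

Give the letter $(i,j)$ probability $\pi_j/I$, and let $p_u$ be the product of the probabilities of the letters of $u$. Let $j(u)$ be the block in the last letter of $u$, with $j(\emptyset)\in A$ arbitrary. Put $\theta_u=\theta_{j(u)}$ for internal $u$ and $\theta_u=1$ for leaves. Take orthonormal vectors $\be_u$, $u\in V$, with $\be_u$ supported on block $j(u)$. Define linear functions $\xi_u$ and, for internal $u$, vectors $\bw_{u,i}$ by
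\begin{align}\label{eq:w}
\xi_u(\x)=\frac{\ip{\be_u}{\x}}{\sqrt{p_u\theta_u}}~,\qquad
\ip{\bw_{u,i}}{\x}=\sqrt{\frac{p_u(1-\theta_u)}{I\theta_u}}\Big(\xi_u(\x)-\sum_{j\in A}\pi_j\xi_{u(i,j)}(\x)\Big)~.
\end{align}
Sums involving $\bw_{u,i}$ run over internal $u$. The instance will be a small perturbation of $\gamma F_0$, where
\begin{align}
F_0(\x)=\frac12\sum_{u,i}\ip{\bw_{u,i}}{\x}^2-\xi_\emptyset(\x)+\frac12\|\x\|^2~.
\end{align}

\begin{lem}\label{lem:tree}
The minimizer $\x^\circ$ of $F_0$ satisfies
\begin{align}\label{eq:sol}
\xi_\emptyset(\x^\circ)=1~,\qquad\xi_{u(i,j)}(\x^\circ)=(1-\theta_u)\,\xi_u(\x^\circ)~.
\end{align}
Moreover, $F_0(\x^\circ)=-\frac12$ and $\|\x^\circ\|\le1$. For every $i$ and every $\bh$ supported on block $j$,
\begin{align}\label{eq:treesmooth}
\sum_u\ip{\bw_{u,i}}{\bh}^2\le\frac49a_j^2\|\bh\|^2~.
\end{align}
\end{lem}
\begin{proof}
The minimizer lies in the span of the $\be_u$. On this span the $\xi_u$ are coordinates, and $\|\x\|^2=\sum_{u\in V}p_u\theta_u\xi_u^2$. At the point~\eqref{eq:sol}, the bracket in~\eqref{eq:w} equals $\theta_u\xi_u$. We compute $\partial F_0/\partial\xi_u$ there. The squared norm and the terms $\bw_{u,1},\dots,\bw_{u,I}$ contribute
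\[
p_u\theta_u\xi_u+p_u(1-\theta_u)\xi_u=p_u\xi_u~.
\]
This also holds for a leaf, where $\theta_u=1$. If $u=u'(i,j)$, the term $\bw_{u',i}$ contributes $-\frac{\pi_j}Ip_{u'}(1-\theta_{u'})\xi_{u'}=-p_u\xi_u$. If $u=\emptyset$, the linear term contributes $-1=-p_u\xi_u$. So all derivatives vanish. Since $F_0$ is quadratic, $F_0(\x^\circ)=-\frac12\xi_\emptyset(\x^\circ)=-\frac12$. Strong convexity gives $\frac12\|\x^\circ\|^2\le F_0(\mathbf 0)-F_0(\x^\circ)=\frac12$.

By~\eqref{eq:weights},
\[
\ip{\bw_{u,i}}{\be_u}^2\le\frac1{I\theta_u^2}\le\frac{a_{j(u)}^2}9~,\qquad\ip{\bw_{u,i}}{\be_{u(i,j)}}^2\le\frac{\pi_j}{\theta_u\theta_j}\le\frac{a_j^2}9~.
\]
For $j\in A$, block $j$ of $\bw_{u,i}$ involves only $\be_{u(i,j)}$ and, if $j(u)=j$, the vector $\be_u$. Thus
\[
\ip{\bw_{u,i}}{\bh}^2\le\frac29a_j^2\big(\ip{\be_u}{\bh}^2+\ip{\be_{u(i,j)}}{\bh}^2\big)~.
\]
Summing over $u$ proves~\eqref{eq:treesmooth}. For $j\notin A$ its left side is zero.
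\end{proof}

To create the flat region, let $0<\alpha\le1$ and $[s]_+=\max\{s,0\}$, and define
\begin{align}\label{eq:inst}
\begin{aligned}
\psi_{\bw}(\x)&=\frac12\big[\,|\ip{\bw}{\x}|-\alpha\|\bw\|\|\x\|\,\big]_+^2+\alpha\|\bw\|^2\|\x\|^2~,\\
f_i(\x)&=\gamma I\sum_u\psi_{\bw_{u,i}}(\x)-\gamma\,\xi_\emptyset(\x)~.
\end{aligned}
\end{align}
Let $W=\sum_{u,i}\|\bw_{u,i}\|^2$. This number does not depend on $\alpha$, $d$ or the choice of the $\be_u$.

\begin{lem}\label{lem:flat}
If $36\alpha W\le a_J^2$, then~\eqref{eq:inst} defines a problem in $\mathcal F_d$, and its objective satisfies
\begin{align}\label{eq:sandwich}
F_0(\x)\le F(\x)/\gamma\le F_0(\x)+\alpha W\|\x\|^2~.
\end{align}
\end{lem}
\begin{proof}
Let $\zeta(\x)=|\ip{\bw}{\x}|-\alpha\|\bw\|\|\x\|$. This function is Lipschitz, and it is smooth where it is positive. Hence $\frac12[\zeta]_+^2$ is continuously differentiable, with zero gradient where $\zeta\le0$. Where $\zeta>0$, its second derivative in the direction $\bh$ is $\ip{\nabla\zeta}{\bh}^2+\zeta\,\bh^T\nabla^2\zeta\,\bh$. Since $\zeta\le\|\bw\|\|\x\|$ and the Hessian of $\|\x\|$ has eigenvalues in $[0,1/\|\x\|]$,
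\[
\ip{\nabla\zeta}{\bh}^2\le2\ip{\bw}{\bh}^2+2\alpha^2\|\bw\|^2\|\bh\|^2~,\qquad-\alpha\|\bw\|^2\|\bh\|^2\le\zeta\,\bh^T\nabla^2\zeta\,\bh\le0~.
\]
On a line with direction $\bh$, the condition $\zeta>0$ is a quadratic inequality. So $\psi_{\bw}$ is $C^1$ and piecewise $C^2$ on the line, with second derivative between $0$ and $2\ip{\bw}{\bh}^2+4\alpha\|\bw\|^2\|\bh\|^2$. Therefore $f_i$ is convex. For $\bh$ in block $j$, \eqref{eq:treesmooth} bounds its second derivative by
\[
\gamma I\Big(\frac89a_j^2+4\alpha W\Big)\|\bh\|^2\le L_j\|\bh\|^2~.
\]
For a convex function, the resulting quadratic upper bound along the block is equivalent to the Lipschitz condition in Assumption~\ref{asm:smooth}~\cite[Theorem 2.1.5]{nesterov04}.

For $s,s'\ge0$ we have $s^2-2ss'\le[s-s']_+^2\le s^2$. This gives $0\le\psi_{\bw}(\x)-\frac12\ip{\bw}{\x}^2\le\alpha\|\bw\|^2\|\x\|^2$, and~\eqref{eq:sandwich} follows.
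\end{proof}

The last lemma is a form of the random rotation argument of~\cite{ws16,cdhs20}. In it, $V$ may be any finite set whose elements are assigned to blocks. Within each block the vectors $\be_u$ form a uniformly random orthonormal system, and different blocks are independent.

\begin{lem}\label{lem:hide}
Let a deterministic algorithm make queries $(i_t,j_t,\x^t)$, $1\le t\le Q$, to some oracle and then output $\x^{Q+1}$. Let $V_0\subseteq\dots\subseteq V_Q\subseteq V$, where $V_t$ is determined by the first $t$ pairs $(i_s,j_s)$. Suppose that, given the first $t$ queries, the $t$-th answer depends on each $\be_u$ with $u\notin V_t$ only through $\ip{\be_u}{\x^t}$. Let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}\{\be_u:u\notin V_t\}$. If $0<\alpha\le1$ and $d\ge|V|+Q+4|V|(Q+1)/\alpha^2$, then with probability at least $\frac34$,
\begin{align}\label{eq:good}
\|\Pi_{t-1}\x^t\|\le\alpha\|\x^t\|\qquad\text{for all }1\le t\le Q+1~.
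\end{align}
\end{lem}
\begin{proof}
Fix $u$ and condition on all the other vectors. Then $\be_u$ is uniform on the unit sphere of a subspace $\mathcal H$ of dimension at least $d-|V|$. Construct orthonormal $\bo_1,\dots,\bo_{Q+1}\in\mathcal H$ as follows. As long as $u\notin V_{t-1}$, choose $\bo_t$ by Gram--Schmidt, so that the projection of $\x^t$ onto $\mathcal H$ lies in the span of $\bo_1,\dots,\bo_t$. In degenerate steps, and once $u\in V_{t-1}$, extend the system by a fixed rule.

By the hypothesis on the answers and induction, $\bo_t$ is a function of the numbers $\ip{\be_u}{\bo_s}$, $s<t$. Given these numbers, the component of $\be_u$ orthogonal to $\bo_1,\dots,\bo_{t-1}$ has norm at most one and is rotation invariant in a space of dimension at least $d-|V|-Q$. Hence $X_u=\sum_{t=1}^{Q+1}\ip{\be_u}{\bo_t}^2$ has mean at most $(Q+1)/(d-|V|-Q)$.

Whenever $u\notin V_{t-1}$ we have $\ip{\be_u}{\x^t}^2\le X_u\|\x^t\|^2$. So~\eqref{eq:good} holds if $\sum_uX_u\le\alpha^2$. By Markov's inequality this event has probability at least $\frac34$.
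\end{proof}

We can now prove that Theorem~\ref{thm:upper} is tight.
\begin{thm}\label{thm:lower}
For every $q>0$ there is a dimension $d$ with the following property. Let a randomized algorithm make at most $q$ queries in expectation on each problem in $\mathcal F_d$, and let $\hat\x$ be its output.
\begin{enumerate}
\item[(a)] If $\Lambda\ge54IJ$, then some problem in $\mathcal F_d$ with $F(\mathbf 0)>F^*$ has
\begin{align}
\E F(\hat\x)-F^*\ge2^{-7}\exp\Big(-\frac{2304\,(2q+IJ)}\Lambda\Big)\,[F(\mathbf 0)-F^*]~.
\end{align}
\item[(b)] If $q\le IJ/4$, then some problem in $\mathcal F_d$ with $F(\mathbf 0)>F^*$ has $\E F(\hat\x)-F^*\ge\frac1{16}[F(\mathbf 0)-F^*]$.
\end{enumerate}
Consequently, for $\epsilon$ below a universal constant, a guarantee of relative accuracy $\epsilon$ in all dimensions requires $\Omega(IJ)$ expected queries. If $\Lambda\ge54IJ$, it requires $\Omega((IJ+\Lambda)\log\frac1\epsilon)$.
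\end{thm}
\begin{proof}
Let $Q=\lfloor2q\rfloor$. On every problem the algorithm stops within $Q$ queries with probability at least $\frac12$. Modify it to make exactly $Q$ queries: add dummy queries if it stops early, and output $\mathbf 0$ if it does not stop in time. We draw the $\be_u$ at random and apply Lemma~\ref{lem:hide} to the modified algorithm for each value of the seed.

(a) With $B$ from Lemma~\ref{lem:weights}, set
\[
K=\Big\lceil\frac{4(Q+IJ)}B\Big\rceil~,\qquad\sigma^2=\frac1{16}\exp\Big(-\frac{2304(Q+IJ)}\Lambda\Big)~.
\]
Choose $0<\alpha<\sigma$ so small that Lemma~\ref{lem:flat} applies and
\begin{align}\label{eq:alpha}
\frac12\Big(\frac{\sigma-\alpha}{1+\alpha}\Big)^2-\alpha W\ge\frac{\sigma^2}4~.
\end{align}
Then take $d$ as in Lemma~\ref{lem:hide} and use the instance~\eqref{eq:inst}. Define $V_0=\{\emptyset\}$ and
\[
V_t=V_{t-1}\cup\{u(i_t,j_t):u\in V_{t-1}\text{ internal}\}~,
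\]
with $V_t=V_{t-1}$ if $j_t\notin A$. Thus $V_t$ consists of the words in $V$ that are subsequences of the first $t$ queried pairs. In particular, it is closed under taking prefixes.

\emph{The algorithm does not see beyond $V_t$.} Consider a truncated oracle that answers query $t$ after replacing $\psi_{\bw_{u,i}}(\x)$ by $\alpha\|\bw_{u,i}\|^2\|\x\|^2$ for all $u\notin V_{t-1}$. For $u\in V_{t-1}$, block $j_t$ of $\nabla\psi_{\bw_{u,i_t}}(\x^t)$ is a linear combination of $\x^t_{j_t}$ and block $j_t$ of $\bw_{u,i_t}$. The latter involves only vectors indexed by $V_t$. The coefficients of this combination, and the function value, depend on the random vectors only through their inner products with $\x^t$. The linear term involves only $\be_\emptyset$. So Lemma~\ref{lem:hide} applies to the run with the truncated oracle.

Suppose~\eqref{eq:good} holds in this run. If an internal $u$ is not in $V_{t-1}$, neither are its children, so $\bw_{u,i}$ lies in the range of $\Pi_{t-1}$. Then $|\ip{\bw_{u,i}}{\x^t}|\le\alpha\|\bw_{u,i}\|\|\x^t\|$, and the truncation changes neither the value nor the gradient at $\x^t$. By induction on $t$, the true run coincides with the truncated run. Therefore, with probability at least $\frac34-\frac12=\frac14$, the original algorithm stops in time and
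\begin{align}\label{eq:out}
\|\Pi_Q\hat\x\|\le\alpha\|\hat\x\|~.
\end{align}

\emph{A part of the solution stays hidden.} Fix any sequence of $Q$ queried pairs, and draw a leaf $u$ with probability $p_u$. Its letters are independent; let $l_1,\dots,l_K$ be their blocks. Apply Lemma~\ref{lem:subseq} to the alphabet of all $IJ$ pairs, giving probability zero to those with $j\notin A$. It shows that $u\in V_Q$ with probability at most $\frac12$. By~\eqref{eq:weights},
\[
\E\sum_{s=1}^{K-1}\theta_{l_s}\le(K-1)\frac{36B}\Lambda\le\frac{144(Q+IJ)}\Lambda~.
\]
So this sum is at most $576(Q+IJ)/\Lambda$ with probability at least $\frac34$. In that case, \eqref{eq:sol} and the inequality $1-\theta\ge e^{-2\theta}$ on $[0,\frac12]$ give
\[
\xi_u(\x^\circ)^2=(1-\theta_\emptyset)^2\prod_{s=1}^{K-1}(1-\theta_{l_s})^2\ge\frac14\exp\Big(-\frac{2304(Q+IJ)}\Lambda\Big)=4\sigma^2~.
\]
The leaves outside $V_Q$ that satisfy this bound have total probability at least $\frac14$. For a leaf, $\ip{\be_u}{\x^\circ}^2=p_u\xi_u(\x^\circ)^2$. Hence $\|\Pi_Q\x^\circ\|\ge\sigma$ for every sequence of queries.

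\emph{The error is large.} When~\eqref{eq:out} holds, $\|\x^\circ\|\le1$ gives
\begin{align}\label{eq:dist}
\sigma\le\|\Pi_Q\x^\circ\|\le\|\hat\x-\x^\circ\|+\alpha\|\hat\x\|\le(1+\alpha)\|\hat\x-\x^\circ\|+\alpha~.
\end{align}
By~\eqref{eq:sandwich}, the strong convexity of $F_0$, and~\eqref{eq:alpha},
\[
F(\hat\x)-F^*\ge F(\hat\x)-F(\x^\circ)\ge\gamma\Big(\frac12\|\hat\x-\x^\circ\|^2-\alpha W\Big)\ge\frac{\gamma\sigma^2}4~.
\]
The gap averaged over the seed and the $\be_u$ is thus at least $\gamma\sigma^2/16$. The same bound holds in expectation over the seed for some fixed choice of the $\be_u$. Finally, $F(\mathbf 0)-F^*\le\gamma/2$ by~\eqref{eq:sandwich}, and $F(\mathbf 0)>F^*$ because $\nabla F(\mathbf 0)\ne\mathbf 0$. The relative error is therefore at least $\sigma^2/8$, which proves (a).

(b) Let $V$ be the set of all pairs $(i,j)$, with $\be_{(i,j)}$ in block $j$, and let $V_t$ be the set of the first $t$ queried pairs. Put
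\[
f_i(\x)=-\gamma\sqrt{I/J}\sum_j\ip{\be_{(i,j)}}{\x}~,\qquad\x^\circ=\frac1{\sqrt{IJ}}\sum_{i,j}\be_{(i,j)}~.
\]
This problem is in $\mathcal F_d$, with $\|\x^\circ\|=1$ and $F(\x)-F^*=\frac\gamma2\|\x-\x^\circ\|^2$. Lemma~\ref{lem:hide} applies to the true oracle with $\alpha=\frac18$, so~\eqref{eq:out} holds with probability at least $\frac14$. Since $Q\le IJ/2$, we have $\|\Pi_Q\x^\circ\|^2\ge\frac12$. Now~\eqref{eq:dist} with $\sigma=1/\sqrt2$ gives $\|\hat\x-\x^\circ\|\ge\frac12$, and averaging proves (b). Both constructions work for all sufficiently large $d$.

For the last statement, (b) forces $q>IJ/4$ when $\epsilon<\frac1{16}$. Part (a) forces
\[
q\ge\frac\Lambda{4608}\log\frac1{128\epsilon}-\frac{IJ}2~,
\]
which is $\Omega((IJ+\Lambda)\log\frac1\epsilon)$ for small $\epsilon$, because $IJ\le\Lambda/54$.
\end{proof}

\section{Conclusions}\label{sec:conc}
Under block-wise smoothness, AORBCD solves strongly convex composite finite sums with $O((IJ+\Lambda)\log\frac1\epsilon)$ partial gradients. When $\Lambda\ge54IJ$, no randomized algorithm has a better dimension-free guarantee, up to a universal constant that we have not tried to optimize. Three questions remain. For $\Lambda<54IJ$, the upper and lower bounds differ by the factor $\log\frac1\epsilon$. For constants $L_{ij}$ that vary with $i$, we prove the upper bound~\eqref{eq:LS} but do not claim that it is tight. We also do not know whether the optimal rate can be reached with $O(n)$ memory.

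\end{document}
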